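\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{problem*}{Problem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\cond}{cond}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\D{{\mathbb D}}
\def\HH{{\mathbb H}}
\def\cS{{\mathcal S}}
\def\cE{{\mathcal E}}
\def\cB{{\mathcal B}}
\def\cL{{\mathcal L}}
\def\db{\bar\partial}

\title{Long Jordan chains of nearest stable matrices and matrix pairs under complex Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computations suggest that the stable system nearest to a strongly unstable one has long Jordan chains. In this paper, we prove this for the global minimizer in the Frobenius norm, for complex data with Gaussian noise. Let $A=A_0+\sigma G$ be of size $n\times n$, where $A_0$ is any matrix of bounded norm, $G$ is a normalized complex Gaussian matrix, and $\sigma$ is a sufficiently large constant. With high probability, $(\log n)^{O(1)}$ Jordan blocks of the nearest Schur stable matrix contain all but $n^{0.9}$ of its eigenvalues. For a bounded pair $(E,A)$ in which $E$ is noisy and may be modified too, the same holds unless the optimal pair is numerically singular. For $A_0=0$ and $E=I$ fixed, $O(\log n)$ blocks suffice for Hurwitz stability, and for Schur stability when $\sigma>\sqrt e$. In the Schur case, both the order $\log n$ and the threshold $\sqrt e$ are sharp. We deduce lower bounds on the conditioning of dissipative Hamiltonian representations near these minimizers.
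\end{abstract}

\section{Introduction}

We consider linear time-invariant \emph{descriptor systems}
\[
E\dot x(t)=Ax(t)\qquad\text{or}\qquad Ex_{k+1}=Ax_k,
\]
where $E,A\in\C^{n,n}$. The pair $(E,A)$ is \emph{regular} if $\det(zE-A)\not\equiv0$, and \emph{singular} otherwise. When $E$ is invertible, the eigenvalues and Jordan blocks of the pair are those of $E^{-1}A$. Stability requires the eigenvalues to lie in a region $\Omega$: the open left half plane $\HH$ in continuous time (Hurwitz stability), and the open unit disk $\D$ in discrete time (Schur stability).

\begin{problem*}
Let $\cS$ be the closure of the set of complex pairs $(\tilde E,\tilde A)$ with $\tilde E$ invertible and all eigenvalues in $\Omega$. Given $(E,A)$ and a weight $\mu\in(0,\infty]$, solve
\begin{equation}\label{P}
\min_{(\tilde E,\tilde A)\in\cS}\ \|A-\tilde A\|_F^2+\mu\|E-\tilde E\|_F^2. \tag{$\mathcal P$}
\end{equation}
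The value $\mu=\infty$ means that $E$ is invertible and is kept fixed.
\end{problem*}

For $E=I$ and $\mu=\infty$, this is the nearest stable matrix problem; see~\cite{NP26} for a survey. Algorithms for it and for its descriptor versions have been built on dissipative Hamiltonian (DH) parametrizations~\cite{GMS,CGS,AGS} and on Schur forms~\cite{NP21,NN}. Aggarwal, Gillis and Sharma~\cite{AGS} compare the two approaches. They find the DH method competitive for nearly stable inputs and weaker for strongly unstable ones. Following Noferini and Nyman~\cite{NN}, they attribute this to long Jordan chains in the solution.

Multiple eigenvalues are a familiar feature of stability optimization. Burke, Lewis and Overton~\cite{BLO} studied their persistence at minimizers of the spectral abscissa. Blondel et al.~\cite{BGMO} found explicit optimizers with multiple roots for polynomials under one affine constraint. For~\eqref{P}, which has $n^2$ or more variables and no explicit solution, we know of no previous proof that Jordan chains of growing length are typical.

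The purpose of this paper is to give such a proof. We use the following notion.

\begin{definition}
A regular pair of size $n\times n$ is \emph{$k$-concentrated} if it has a collection of at most $k$ Jordan blocks whose sizes add up to at least $n-n^{0.9}$.
\end{definition}

For large $n$, such a pair has a Jordan chain of length at least $n/(2k)$. In the spirit of smoothed analysis~\cite{ST}, we take $A=A_0+\sigma G$, where $G$ has independent complex Gaussian entries of variance $1/n$. The data are bounded, and $E$ is also given a little noise when $\mu<\infty$; see Definition~\ref{def:model}. The following hold with high probability.
\begin{itemize}
\item Let $\Omega=\D$, let $E$ be fixed with $\|E\|\le1$ and $\|E^{-1}\|\le n^{O(1)}$, and let $\sigma$ exceed an absolute constant. For every bounded $A_0$, the solution is $(\log n)^{O(1)}$-concentrated (Theorem~\ref{thm:main}).
\item If $E$ may change, the same holds unless the solution is numerically singular. For bounded $\mu$, polynomially small noise suffices when all singular values of $A_0$ are large (Theorem~\ref{thm:main}).
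\item Let $A_0=0$ and let $E=I$ be fixed. The solution is $O(\log n)$-concentrated for $\Omega=\HH$, and for $\Omega=\D$ when $\sigma>\sqrt e$. In the latter case its longest chain has length of order exactly $n/\log n$. For $\Omega=\D$ and $\sigma<\sqrt e$, a positive proportion of its eigenvalues are simple (Theorem~\ref{thm:gin}).
\item A solution with a chain of length $m\ge2$ is not a DH pair. The DH pairs within distance $\varepsilon$ of it have energy matrices with condition number at least of order $\varepsilon^{-(m-1)}$ as $\varepsilon\to0$ (Corollary~\ref{cor:DH}).
\end{itemize}

The proofs rest on one observation. Second-order optimality forces the Lagrange multiplier of~\eqref{P} to act as a scalar, almost holomorphic function on the pseudospectrum of the solution. Each distinct eigenvalue imposes an equation on this function, so many distinct eigenvalues make it exponentially degenerate. The noise makes that unlikely.

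The rest of the paper proceeds as follows. Section~\ref{sec:prelim} describes the random model and generic properties of the solution. Section~\ref{sec:mult} studies the multiplier, and Section~\ref{sec:small} shows that it is rarely degenerate. Sections~\ref{sec:schur} and~\ref{sec:gin} contain the main theorems.

\paragraph{Notation} The spectral norm is $\|\cdot\|$, the singular values of $B$ are $s_1(B)\ge\dots\ge s_n(B)$, and $[B,C]=BC-CB$. We write $z$ for $zI$ and $\D_\rho=\{|z|<\rho\}$. The Cauchy transform $\mathcal Cg=\frac1{\pi z}*g$ satisfies $\db\,\mathcal Cg=g$. Integrals over planar sets are with respect to area. The positive constants $c,C$ may change from line to line and depend only on parameters declared fixed. Throughout, $n$ is large and $r=\lceil n^{5/6}\rceil$. \emph{With high probability} means with probability tending to one. We use standard potential theory from~\cite{Ran}.

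\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Random model]\label{def:model}
Fix $K\ge1$. Let $G,G'$ be independent matrices whose entries are independent centered circular complex Gaussians of variance $1/n$. The input is $P=(E,A)$, where $A=A_0+\sigma G$, $\|A_0\|\le K$ and $n^{-K}\le\sigma\le K$, and one of the following holds:
\begin{itemize}
\item $\mu=\infty$, and $E$ is deterministic with $\|E\|\le1$ and $s_n(E)\ge n^{-K}$;
\item $\Omega=\D$, $1/K\le\mu\le n^K$, and $E=E_0+\tau G'$ with $\|E_0\|\le1$ and $n^{-K}\le\tau\le1$.
\end{itemize}
\end{definition}

The event $\mathcal T=\{\|G\|,\|G'\|\le3\}$ has probability at least $1-e^{-cn}$. Let $\cE$ be the real Euclidean space of pairs with norm $|(E,A)|^2=\|A\|_F^2+\mu\|E\|_F^2$; for $\mu=\infty$ only the second coordinate varies. A solution $X=(\tilde E,\tilde A)$ of~\eqref{P} is a point of $\cS$ nearest to $P$. Since $(E,0)\in\cS$, we have $|P-X|\le\|A\|_F$.

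The regular elements of $\cS$ are exactly the pairs with $\tilde E$ invertible and spectrum in $\overline\Omega$. For the disk, this is because the bound $|\det(z\tilde E-\tilde A)|\le|\det\tilde E|(1+|z|)^n$ passes to the closure.

Let $\Pi(P)$ be a Borel choice of solution. It is a subgradient of the convex function
\[
h(P)=\max_{Y\in\cS}\big(\langle P,Y\rangle-\tfrac12|Y|^2\big),
\]
so $\langle P-P',\Pi(P)-\Pi(P')\rangle\ge0$. By Alexandrov's theorem~\cite[Chapters 12--13]{RW}, for almost every $P$ the solution is unique, $\Pi$ is differentiable at $P$, and $h$ has a second-order expansion with Hessian $D\Pi(P)\succeq0$.

\begin{lemma}\label{lem:firm}
There is $\epsilon=n^{-C}$ such that, with probability $1-O(1/n)$, the input is \emph{firm}: its solution $X$ satisfies $|P-Y|^2\ge|P-X|^2+\epsilon|Y-X|^2$ for all $Y\in\cS$. If $P$ is firm and $X'=\Pi(P')$ for any $P'$, then
\begin{equation}\label{eq:firm}
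\epsilon|X'-X|^2\le2\langle P'-P,X'-X\rangle .
\end{equation}
\end{lemma}
\begin{proof}
For any $Q\in\cE$ and $X=\Pi(Q)$, we have $2\langle Q-X,Y-X\rangle\le|Y-X|^2$ on $\cS$. Hence $(1-\epsilon)Q+\epsilon\Pi(Q)$ is firm. By monotonicity, this map of $Q$ multiplies distances by at least $1-\epsilon$, and thus volumes by at least $(1-\epsilon)^{4n^2}$. It moves points of $\mathcal T$ by at most $\epsilon n^C$, and the log-density of $P$ has gradient at most $n^C$ near $\mathcal T$. The image of $\mathcal T$ therefore has probability at least $(1-\epsilon n^{C})\,\mathbb P(\mathcal T)$. For~\eqref{eq:firm}, take $Y=X'$ and add $|P'-X|^2\ge|P'-X'|^2$.
\end{proof}

\begin{lemma}\label{lem:generic}
For almost every $P$, if $\Pi(P)$ is regular, then each of its eigenvalues has a single Jordan block, and its eigenvalues in the open set $\Omega$ are simple.
\end{lemma}
\begin{proof}
The regular pairs in $\cS$ that violate the conclusion form a semialgebraic set. Partition it into finitely many semialgebraic $C^1$ manifolds $\Sigma$, on each of which an offending eigenvalue $\xi$ is $C^1$ and has constant Jordan structure.

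Let $X\in\Sigma$ and $W=\tilde E^{-1}\tilde A$. In a Jordan basis, choose left and right eigenvectors $u,v$ for $\xi$ from two different blocks if possible, and otherwise from its single nontrivial block. In both cases $u^*v=0$. Differentiating $(W-\xi)v=0$ along $\Sigma$ gives $u^*\dot Wv=0$.

Take $H$ supported in the block row of $u$ and the block column of $v$, with $u^*Hv\ne0$. A small real multiple of $H$ changes no eigenvalue of $W$ in the first case, and only the interior eigenvalue $\xi$ in the second. Thus $(0,\tilde EH)$ is a two-sided feasible direction that is not tangent to $\Sigma$. If $X$ is nearest to $P$, then $P-X$ is orthogonal to this direction and to $\Sigma$. The semialgebraic set of such $(X,P)$ has dimension less than $\dim\cE$.
\end{proof}

We call $P$ \emph{generic} if the conclusions of Alexandrov's theorem and Lemma~\ref{lem:generic} hold. We will also need the one-point case of the Ohsawa--Takegoshi theorem.

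\begin{lemma}[\cite{OT}]\label{lem:OT}
Let $\varphi$ be subharmonic on a bounded domain $U\subset\C$, and finite at $z_0\in U$. There is a holomorphic $f$ on $U$ with $f(z_0)=e^{\varphi(z_0)}$ and $\int_U|f|^2e^{-2\varphi}\le C(\operatorname{diam}U)^2$, where $C$ is absolute.
\end{lemma}

\section{The Lagrange multiplier and its relationship with the eigenvalues}\label{sec:mult}

The results of this section are deterministic. For $|a|\le1/10$, put
\[
E_a=\tilde E-\bar a\tilde A,\qquad W=E_a^{-1}(\tilde A-a\tilde E).
\]
We always take $a=0$ when $\mu=\infty$. For $\Omega=\D$, the parameter $a$ applies an automorphism of the disk to the eigenvalues. In all cases, a pair with $E_a$ invertible lies in $\cS$ exactly when the eigenvalues $\xi_1,\dots,\xi_n$ of $W$ lie in $\overline\Omega$.

Adding $\iota(H)=(\bar aE_aH,E_aH)/(1-|a|^2)$ to $X$ preserves $E_a$ and replaces $W$ by $W+H$. For $X=\Pi(P)$, define the \emph{multiplier} $\Lambda\in\C^{n,n}$ by
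\[
\langle P-X,\iota(H)\rangle=\Re\tr(\Lambda H)\qquad\text{for all }H.
\]

\begin{lemma}\label{lem:opt}
Let $P$ be generic and $X=\Pi(P)$ regular.
\begin{enumerate}[(a)]
\item $\Lambda=\pi(W)$ for a polynomial $\pi$. At an eigenvalue $\xi\in\Omega$, $\pi(\xi)=0$. At an eigenvalue $\xi\in\partial\Omega$, $\xi\pi(\xi)$ is real if $\Omega=\D$, and $\pi(\xi)$ is real if $\Omega=\HH$.
\item With $\kappa=2\|\iota\|^2\|\Lambda\|$, every matrix $B$ satisfies
\begin{equation}\label{eq:dc}
\big\|[\Lambda,[\Lambda,B]]\big\|_F\le\kappa\,\big\|[W,B]\big\|_F .
\end{equation}
\item $2D\Pi(P)$ dominates the orthogonal projector onto $\mathcal V=\{\iota([W,B]):B\in\C^{n,n}\}$, a space of complex dimension $n^2-n$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $W'$ has spectrum in $\overline\Omega$, optimality gives $2\Re\tr\Lambda(W'-W)\le|\iota(W'-W)|^2$. Take
\[
W'=W_\zeta=e^{-\zeta B}We^{\zeta B}=W+\zeta[W,B]+\tfrac12\zeta^2[[W,B],B]+O(\zeta^3),\qquad\zeta\in\C.
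\]
The first-order terms give $[\Lambda,W]=0$. Since the phase of $\zeta$ is free, the second-order terms give
\begin{equation}\label{eq:second}
\big|\tr([\Lambda,B][W,B])\big|\le|\iota([W,B])|^2 .
\end{equation}

(a) As $W$ is nonderogatory, $\Lambda$ is a polynomial in $W$. Let $\xi$ have multiplicity $m$ and spectral projector $N$. Then $W'=W+(\xi'-\xi)N$ is feasible for $\xi'\in\overline\Omega$, and $\tr(\Lambda N)=m\pi(\xi)$. Move $\xi'$ freely if $\xi\in\Omega$, and along the boundary otherwise.

(b) The bilinear form $\tr([\Lambda,B][W,B'])$ is symmetric because $\Lambda$ and $W$ commute. Polarizing~\eqref{eq:second}, its modulus is at most $\|\iota\|^2\|[W,B]\|_F\|[W,B']\|_F$. The identity
\[
[W^j,H]=\Big[W,\sum_{i=0}^{j-1}W^iHW^{j-1-i}\Big]
\]
shows that every $[\Lambda,H]$ is of the form $[W,B']$. Hence
\[
\big|\tr([\Lambda,[\Lambda,B]]H)\big|=\big|\tr([\Lambda,B][\Lambda,H])\big|\le\kappa\|[W,B]\|_F\|H\|_F .
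\]

(c) Let $y=\iota([W,B])$ and $V\in\cE$. Use $Y=X+\iota(W_\zeta-W)$, with $\zeta$ real, as a competitor in $h(P+\zeta V)$. By~\eqref{eq:second}, the terms in $\zeta^2$ give $\frac12\langle D\Pi\,V,V\rangle\ge\langle V,y\rangle-|y|^2$. Maximize over $y\in\mathcal V$.
\end{proof}

Call $P$ \emph{$(a,t)$-good} if it lies in $\mathcal T$, is firm and generic, and $s_n(E_a)\ge e^{-t/4}$. We always assume $t\ge C\log n$, with $C$ large enough that the following are then at most $e^t$: the numbers $n$, $1/\epsilon$, $\|W\|$, $\|\Lambda\|$ and $\kappa$; the gradient of the log-density within distance $e^{-t}$ of $P$; and the first two derivatives of $W$ and $\iota$, as functions of the pair, within distance $e^{-t}$ of $X$.

Put $s(z)=s_n(z-W)$, a $1$-Lipschitz function, and $U_\ell=\{z:s(z)<e^{-\ell}\}$. Since $W$ is nonderogatory, $Z(z)=\adj(z-W)$ never vanishes. Let $\hat Z=Z/\|Z\|_F$ and
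\[
p(z)=\tr\big(\hat Z(z)^*\Lambda\hat Z(z)\big).
\]
This function is smooth on $\C$, is bounded by $e^t$, and equals $\pi$ at the eigenvalues.

\begin{lemma}\label{lem:scalar}
Let $P$ be $(a,t)$-good.
\begin{enumerate}[(a)]
\item $\|(\Lambda-p(z))\hat Z(z)\|_F\le e^t s(z)^{1/2}$. Moreover $|\db p|\le e^ts^{1/2}\omega$, where $\int_\C\omega^2\le\pi n$.
\item If $\|S\|_F=1$, $\|(W-z)S\|_F\le\eta\le1$ and $\|(\Lambda-b)S\|_F\le\eta^{1/2}$, then $|p(z)-b|\le e^{Ct}\eta^{1/4}$.
\item For $T\ge Ct$, there is a holomorphic $p_T$ on $U_T$ with $|p-p_T|\le e^{-T/5}$ on $U_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply~\eqref{eq:dc} to $B=Se_ie_j^\top S'$ and sum the squares over $i,j$. For $\|S\|_F=\|S'\|_F=1$, this gives
\begin{equation}\label{eq:tensor}
\|\Lambda^2S\otimes S'-2\Lambda S\otimes S'\Lambda+S\otimes S'\Lambda^2\|_F
\le\kappa\big(\|(W-z)S\|_F+\|S'(W-z)\|_F\big).
\end{equation}

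(a) Take $S=S'=\hat Z$. This matrix commutes with $\Lambda$ and $W$, and $\|(W-z)\hat Z\|_F\le\sqrt n\,s(z)$. Project both tensor factors onto the orthogonal complement of $\hat Z$. Only the middle term survives, so $\|(\Lambda-p)\hat Z\|_F^2\le\kappa\sqrt n\,s(z)$.

Next, $\db p=\tr(Z'^*(\Lambda-p)Z)/\|Z\|_F^2$. Here $Z'$ may be replaced by its component $Z'_\perp$ orthogonal to $Z$. Let $\omega=\|Z'_\perp\|_F/\|Z\|_F$. Then $\omega^2=\partial\db\log\|Z\|_F^2$, and its integral is $\pi\deg Z=\pi(n-1)$.

(b) We have $s(z)\le\eta$ and $|b|\le e^t+1$. Take $S'=\hat Z(z)$ in~\eqref{eq:tensor}. By (a), the tensor on the left is $(b-p(z))^2S\otimes S'+O(e^{Ct}\eta^{1/2})$.

(c) Let $U=\{s<2e^{-T}\}$, and let $\phi$ be a standard mollifier of radius $e^{-T}$. Then
\[
p_T=\phi*\big(p-\mathcal C(1_U\db p)\big)
\]
is holomorphic on $U_T$. Part (b), with $S=\hat Z(z')$ and $|z'-z|\le e^{-T}$, gives $|\phi*p-p|\le e^{Ct-T/4}$ on $U_T$. The kernel $\phi*\frac1{\pi z}$ has $L^2$ norm $O(\sqrt T)$ on $\D_{4e^t}$. By (a) and the Cauchy--Schwarz inequality, the remaining term is at most $e^{Ct-T/2}\sqrt T$.
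\end{proof}

This proof uses only Lemma~\ref{lem:opt} and the bounds on $n$, $\|W\|$, $\|\Lambda\|$ and $\kappa$. We now define the quantity that many distinct eigenvalues force to be small:
\[
\cL_zg=g(z)\quad\text{if }\Omega=\D,\qquad\qquad \cL_zg=g(z)-\overline{g(-\bar z)}\quad\text{if }\Omega=\HH .
\]

\begin{proposition}\label{prop:zeros}
Let $\mathcal K=\overline\D$ if $\Omega=\D$, and $\mathcal K=\overline\D_{1/2}$ if $\Omega=\HH$. Fix $c_0>0$ and $0<\rho_1<\rho$ with $\mathcal K\subset\D_\rho$. Let $P$ be $(a,t)$-good and suppose that
\begin{equation}\label{eq:deep}
s(z)^r\le e^{-c_0n}\prod_{i=1}^n\min\{1,|z-\xi_i|/c_0\}\qquad\text{for }|z|\le\rho .
\end{equation}
If $k$ is an integer with $Ct\le k\le n^{1/40}$, then one of the following holds:
\begin{enumerate}[(i)]
\item at most $2k$ Jordan blocks contain all but $n^{0.89}$ of the eigenvalues in $\mathcal K$;
\item $|\cL_zp|\le e^{-ck}$ for $|z|\le\rho_1$.
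\end{enumerate}
\end{proposition}
\begin{proof}
Distinct eigenvalues may be arbitrarily close to each other, so we first select suitable ones. Choose an orthogonal projection of $\C$ onto a line that multiplies each distance between eigenvalues by at least $n^{-2}$; a random line works with positive probability. Order the eigenvalues in $\mathcal K$ by their projections.

Let $\zeta_1$ be the first one. Let $\zeta_{l+1}$ be the first one for which the interval $(\zeta_l,\zeta_{l+1}]$ has total multiplicity at least $4kr$. If this produces fewer than $2k$ nodes, the nodes account for all but $8k^2r\le n^{0.89}$ eigenvalues in $\mathcal K$, and (i) holds. Otherwise keep $k$ nodes that all lie in $\Omega$ or all lie on $\partial\Omega$. Let $q$ be the monic polynomial with these $k$ simple zeros.

Let $\delta_1\le\delta_2$ be the distances from $z\in\D_\rho$ to the two nearest kept nodes. At least $4kr$ eigenvalues lie between these nodes in our order, and they are all within $3n^2\delta_2$ of $z$. Hence~\eqref{eq:deep} gives
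\[
s(z)\le e^{-c_0n/r}(3n^2\delta_2/c_0)^{4k}\le e^{-4n^{1/7}}\delta_2^{4k}.
\]
Also $s\le\delta_1$ and $|q|\ge\delta_1\delta_2^{k-1}$. The geometric mean of the two bounds on $s$ gives $s/|q|^2\le Ce^{-2n^{1/7}}\delta_1^{-3/2}$, and $\int_{\D_\rho}\delta_1^{-3/2}\le Ck$. With $T=n^{1/8}$, Lemma~\ref{lem:scalar}(a) and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:L1}
\int_{\D_\rho}|\db p|/|q|\le e^{-T}.
\end{equation}

Define a domain $O$ and a function $g$ on it as follows.
\begin{itemize}
\item For nodes in $\Omega$: $O=\D_\rho$ and $g=p$.
\item For nodes on $i\R=\partial\HH$: $O=\D_\rho$ and $g(z)=p(z)-\overline{p(-\bar z)}$.
\item For nodes on $\partial\D$: $O=\{1/\rho<|z|<\rho\}$ and $g(z)=zp(z)-z^{-1}\overline{p(1/\bar z)}$.
\end{itemize}
By Lemma~\ref{lem:opt}(a), $g$ vanishes at the nodes. So $g/q$ is bounded, and $\db(g/q)=\db g/q$ as distributions. Reflection changes $|q|$ by a factor at most $C^k$, so~\eqref{eq:L1} gives $\int_O|\db g/q|\le C^ke^{-T}$. Therefore
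\[
\tilde g=g-q\,\mathcal C(1_O\db g/q)
\]
is holomorphic, is divisible by $q$, and satisfies $\|g-\tilde g\|_{L^1(O)}\le C^ke^{-T}$. It has $L^1$ norm at most $Ce^t$, and $k$ zeros in a fixed compact subset of $O$. By the Poisson--Jensen inequality, $|\tilde g|\le Ce^{t-ck}$ on each fixed compact subset of $O$.

By~\eqref{eq:deep}, $\overline\D_\rho\subset U_T$. Define $g_T$ like $g$, with $p_T$ in place of $p$. It is holomorphic and within $e^{-T/6}$ of $\tilde g$ in $L^1(O)$. Since $k\ge Ct$, we get $|g_T|\le e^{-ck}$ on fixed compact sets. In the first two cases, this gives (ii).

In the third case, $|\Im(zp_T)|\le e^{-ck}$ on the unit circle. Since $zp_T$ vanishes at $0$, the Schwarz formula gives $|p_T|\le Ce^{-ck}$ on $\overline\D_{1/2}$. The three circles theorem extends this to $|z|\le\rho_1$, with a smaller $c$.
\end{proof}

\section{The multiplier is rarely degenerate}\label{sec:small}

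Suppose that $\Re\tr f(W)$ is almost constant on $\cS$. Moving the input along its gradient then leaves the solution almost unchanged, and adds a multiple of $f'$ to $p$. This gives the following estimate.

\begin{lemma}\label{lem:shift}
There is a constant $C_0$ with the following property. Let $a$, $t$, $z_0$ and $\ell\ge t$ be given, and put $J=C_0\ell$. Let $\cB$ be a measurable set of $(a,t)$-good inputs, each of which satisfies:
\begin{enumerate}[(i)]
\item $|\cL_{z_0}p|\le e^{-50J}$, and $s\le e^{-50J}$ at the one or two points used by $\cL_{z_0}$;
\item there is a holomorphic $f$ on $U_\ell$ with $\int_{U_\ell}|f|^2\le1$, $\ |f|\le e^{-50J}$ on $\overline\Omega\cap U_\ell$, and $|\cL_{z_0}f'|\ge e^{-J}$.
\end{enumerate}
Then $\mathbb P(\cB)\le e^{-10\ell}$.
\end{lemma}
\begin{proof}
The constants $C$ below do not depend on $C_0$, which is chosen last. Partition $\cE$ into cubes of side $e^{-J}$. Let $Q$ be a cube that contains a point $P_0\in\cB$. Let $X_0,W_0,s_0$ and $f$ be the objects attached to $P_0$.

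Take a $4e^\ell$-Lipschitz cutoff $\phi$ that equals $1$ where $s_0\le\frac12e^{-\ell}$ and $0$ where $s_0\ge\frac34e^{-\ell}$. On its support, $|f|,|f'|\le e^{C\ell}$. For $\|W-W_0\|\le\frac14e^{-\ell}$ and $g\in\{f,f'\}$,
\[
g(W)=\frac1\pi\int g(z)\,\db\phi(z)\,(W-z)^{-1}.
\]
It follows that $F=\Re\tr f(W)$, as a function of the pair, has first and second derivatives at most $e^{C\ell}$ on the ball $|X-X_0|\le e^{-J/2}$. On the part of $\cS$ in this ball, $|F|\le ne^{-50J}$. The same formula and the resolvent identity give, for each point $z$ used by $\cL_{z_0}$,
\begin{equation}\label{eq:calc}
\|(f'(W)-f'(z))S\|_F\le e^{C\ell}\|(W-z)S\|_F\qquad\text{for all }S.
\end{equation}

For $P\in\cB\cap Q$ and $0\le u\le e^{-2J}$, let
\[
\Theta_u(P)=P+u\nabla F(\Pi(P)).
\]
By~\eqref{eq:firm}, the solutions $X$ for $P$ and $X_u$ for $\Theta_u(P)$ lie in the ball, and $\nabla F\circ\Pi$ is $e^{C\ell}$-Lipschitz on $\cB\cap Q$. Hence $\Theta_u(\cB\cap Q)$ has at least half the volume of $\cB\cap Q$. It lies in the concentric cube of volume $2\operatorname{vol}(Q)$.

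By~\eqref{eq:firm} and Taylor's formula,
\[
\epsilon|X_u-X|^2\le2u\langle\nabla F(X),X_u-X\rangle\le2u\big(2ne^{-50J}+e^{C\ell}|X_u-X|^2\big),
\]
so $|X_u-X|\le e^{-25J}$. Since $\langle\nabla F,\iota(H)\rangle=\Re\tr(f'(W)H)$, the matrices attached to $\Theta_u(P)$ satisfy
\[
W_u=W+O(e^{-24J}),\qquad\Lambda_u=\Lambda+uf'(W)+O(e^{-24J}).
\]

Now let $u$ range over the multiples of $e^{-3J}$ in $[0,e^{-2J}]$. After deleting a null subset of $\cB$, all the points $\Theta_u(P)$ are generic; let $p_u$ be their scalar functions. Apply Lemma~\ref{lem:scalar}(b) to $(W_u,\Lambda_u)$ with $S=\hat Z(z)$, $b=p(z)+uf'(z)$ and $\eta=e^{-23J}$. Its hypotheses follow from (i), Lemma~\ref{lem:scalar}(a) and~\eqref{eq:calc}. We obtain
\[
|\cL_{z_0}p_u-u\,\cL_{z_0}f'|\le e^{-5J}.
\]
The numbers $u\,\cL_{z_0}f'$ are $e^{-4J}$ apart, and $p_u$ is determined by the point $\Theta_u(P)$. Thus the sets $\Theta_u(\cB\cap Q)$ are disjoint. There are at least $e^J$ of them, so $\operatorname{vol}(\cB\cap Q)\le4e^{-J}\operatorname{vol}(Q)$. The density varies by a factor at most $2$ on $Q$. Summing over the cubes gives $\mathbb P(\cB)\le8e^{-J}$.
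\end{proof}

For a general $A_0$, the shape of the pseudospectrum of the solution is unknown. We therefore adapt $f$ to it.

\begin{proposition}\label{prop:rare}
Let $\Omega=\D$. There is a constant $C_2$ such that, for given $a$ and $t$ and for $T=t^{C_2}$, the following event has probability at most $e^{-5t}$: the input is $(a,t)$-good, $\overline\D_2\subset U_T$, and $|p|\le e^{-T}$ on $\overline\D_{1/2}$.
\end{proposition}
\begin{proof}
Let $P$ belong to the event. Put $\ell_i=C_1^it$, where $C_1$ is a large constant chosen below, and consider the indices with $\ell_i\le T$. Every component of $U_{\ell_i}$ contains an eigenvalue, so $U_{\ell_i}$ is connected. Let $g_i$ be its Green function with pole at $0$, extended by zero, and let $\Gamma_i=\min_{|z|=3/2}g_i$.

Since $\D_2\subset U_{\ell_i}\subset\D_{e^t+1}$, the nonincreasing sequence $\Gamma_i$ lies in $[\log\frac43,\,t]$. Put $\delta=10^{-3}$. Some $i\le C\log t$ then has $\Gamma_{i+1}\ge(1-\delta)\Gamma_i$. We take $C_2$ large enough that $\ell_{i+1}\le T$ for all such $i$. Write $\ell=\ell_i$, $J=C_0\ell$ and $\Gamma=\Gamma_i$.

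\emph{Choice of $z_0$.} The function $g_i-g_{i+1}$ is harmonic and nonnegative on the set $\{g_{i+1}>\delta\Gamma\}$, which contains $\overline\D_{3/2}$. It is at most $\delta\Gamma$ at some point of modulus $3/2$. By the minimum principle, in which the polar set of irregular boundary points may be ignored, there is $z_1\in U_{\ell_{i+1}}$ with
\[
g_{i+1}(z_1)=\delta\Gamma,\qquad g_i(z_1)\le3\delta\Gamma .
\]
The disk of radius $e^{-\ell}/2$ about $z_1$ lies in $U_\ell\setminus\{0\}$. By Harnack's inequality, $g_{i+1}\le g_i\le5\delta\Gamma$ on the concentric disk of radius $e^{-\ell}/10$. The upper semicontinuous regularization of $g_{i+1}$ is subharmonic away from $0$. Hence $g_{i+1}\ge\delta\Gamma/2$ on at least a tenth of the smaller disk. So the points $z_0$ with
\begin{equation}\label{eq:z0}
g_i(z_0)\le\Gamma/100,\qquad g_{i+1}(z_0)\ge\delta\Gamma/2
\end{equation}
have total area at least $ce^{-2\ell}$. We check the hypotheses of Lemma~\ref{lem:shift} for each of them.

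\emph{Hypothesis (i).} The function $p_{\ell_{i+1}}$ is bounded by $2e^t$ on $U_{\ell_{i+1}}$, and by $2e^{-\ell_{i+1}/5}$ on $\overline\D_{1/2}$. Harnack's inequality gives $g_{i+1}\le C\Gamma$ on $|z|=1/2$. By the maximum principle,
\[
\log|p_{\ell_{i+1}}(z_0)|\le t+1-\frac{\ell_{i+1}}5\cdot\frac{g_{i+1}(z_0)}{C\Gamma}\le t+1-cC_1\ell ,
\]
where $c$ does not depend on $C_1$. Also $s(z_0)<e^{-C_1\ell}$. Thus (i) holds if $C_1$ is large.

\emph{Hypothesis (ii).} Apply Lemma~\ref{lem:OT} on $U_\ell$ with $\varphi=-50Jg_i/\Gamma$, and call the resulting function $f_0$. Then $f_0(z_0)\ge e^{-J/2}$. We have $\varphi\le0$ everywhere and $\varphi\le-50J$ on $\D_{3/2}$. Hence $\int|f_0|^2\le Ce^{2t}$, and $|f_0|\le Ce^{t-50J}$ on $\overline\D$. The function $f=e^{-3t}(z-z_0)f_0$ satisfies (ii).

For given $i$ and $z_0$, Lemma~\ref{lem:shift} shows that the inputs in our event that satisfy~\eqref{eq:z0} have probability at most $e^{-10\ell_i}$. These conditions are Borel in $(P,z_0)$, because Green functions are lower semicontinuous in $(W,z_0)$. Integrating over $|z_0|\le e^t+1$ and summing over $i$ bounds the probability of the event by $\sum_iCe^{2t+2\ell_i-10\ell_i}\le e^{-5t}$.
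\end{proof}

\section{The nearest Schur stable pair to a strongly unstable pair}\label{sec:schur}

To verify~\eqref{eq:deep}, we show that the solution inherits from the noise a bound on its number of small singular values. This holds however far the solution is from the input.

\begin{lemma}\label{lem:wegner}
Let $\Omega=\D$ or $\Omega=\HH$. With probability at least $1-e^{-cn}$, the solution is singular or
\[
s_{n-j+1}(\tilde A-zE)\ge\frac{\sigma j^2}{200\,n^2}\qquad\text{for all }2\sqrt n\le j\le n\text{ and }|z|\le10K .
\]
\end{lemma}
\begin{proof}
Condition on $E$, fix $j$ and $z$, and let $\eta=\sigma j^2/(100n^2)$. The function $\Psi(B)=\tr(B^*B+\eta^2)^{1/2}$ is smooth and strictly convex, and $\|\nabla\Psi\|_F\le\sqrt n$. Consider the map
\[
\Theta(A)=A+\eta\nabla\Psi(\tilde A-zE).
\]
It is injective. Indeed, if $\Theta(A)=\Theta(A')$, take the inner product of the difference with $\tilde A-\tilde A'$. Monotonicity and strict convexity give $\tilde A=\tilde A'$, and hence $A=A'$.

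Suppose that the input is generic, the solution is regular, and $\tilde A-zE$ has $j$ singular values at most $\eta$. Let $\mathcal U$ be the span of the $j^2$ products $uv^*$ of the corresponding left and right singular vectors. In an eigenbasis of the Hermitian dilation, the Hessian of $\Psi$ is given by the divided differences of $x/\sqrt{x^2+\eta^2}$. These are positive, and at least $1/(3\eta)$ on $[-\eta,\eta]$. So $3\eta D^2\Psi$ dominates the projector onto $\mathcal U$.

Use Lemma~\ref{lem:opt}(c) with $a=0$. Then $\mathcal V$ is a subspace of the $A$-coordinate, and $\dim_\C(\mathcal U\cap\mathcal V)\ge j^2-n$. Since $\det(I+MN)$ increases with each of $M,N\succeq0$, the real Jacobian of $\Theta$ is at least $(7/6)^{2(j^2-n)}$.

On $\mathcal T$, the map $\Theta$ lowers the density of $A$ by a factor at most $\exp(7n^2\eta/\sigma)$. By the area formula, the inputs in $\mathcal T$ under consideration have probability at most
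\[
\exp\big(0.07j^2-0.3(j^2-n)\big)\le e^{-n/2}.
\]
Take a union bound over $j$ and over a net of values of $z$ with mesh $n^{-K-3}$.
\end{proof}

We measure the regularity of $X=(\tilde E,\tilde A)$ by
\[
\reg(X)=\max_{|\alpha|^2+|\beta|^2=1}s_n(\alpha\tilde E-\beta\tilde A),
\]
which vanishes exactly when $X$ is singular.

\begin{theorem}\label{thm:main}
There is an absolute constant $\sigma_0$ with the following property. Consider the model of Definition~\ref{def:model} with $\Omega=\D$, and assume one of the conditions
\[
\text{\rm(F1)}\quad\sigma\ge\sigma_0;\qquad\qquad\text{\rm(F2)}\quad s_n(A_0)\ge\sigma_0,\ \ \sigma\le1,\ \ \mu\le K .
\]
Then, with probability $1-O(1/n)$, the solution $X$ of~\eqref{P} is unique and satisfies the following, where the constants depend only on $K$.
\begin{enumerate}[(a)]
\item If $\mu=\infty$, then $X$ is $(\log n)^C$-concentrated.
\item If $\mu<\infty$, then $X$ is singular or $\big(\log\frac n{\reg(X)}\big)^C$-concentrated.
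\end{enumerate}
\end{theorem}
\begin{proof}
For each integer $t\ge C\log n$, fix an $e^{-t}$-net of $\{|a|\le1/10\}$ with $O(e^{2t})$ points; if $\mu=\infty$, use only $a=0$. With probability $1-O(1/n)$, the input is in $\mathcal T$, is firm and generic, satisfies Lemma~\ref{lem:wegner}, and avoids the event of Proposition~\ref{prop:rare} for all these $(a,t)$. Assume this, and assume that $X$ is regular.

\emph{Step 1: $E$ changes by a bounded amount.} Let $\mu<\infty$. Every pair with a zero last row lies in $\cS$. Indeed, after an arbitrarily small change of the other rows, their maximal minors form a basis of the polynomials of degree less than $n$. An arbitrarily small last row then makes the determinant a nonzero multiple of $z^n$. Hence
\begin{equation}\label{eq:dist}
|P-X|^2\le\|A\|^2+\mu\|E\|^2 .
\end{equation}
For every $\mu$ we thus have $\|\tilde E-E\|_F\le C$. As $\|E\|\le4$, this gives $|\det\tilde E|\le5^n$.

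\emph{Step 2: most singular values are large.} Let $|z|\le10$ and $i\le n-r$. Under (F1), Lemma~\ref{lem:wegner} and Weyl's inequalities give
\[
s_i(z\tilde E-\tilde A)\ge\frac{\sigma(n-i)^2}{800n^2}-\frac C{\sqrt{n-i}}\ge\frac{\sigma(n-i)^2}{1600n^2}.
\]
Under (F2), we have $s_n(zE-A)\ge\sigma_0/2$, and $|P-X|\le C$ by~\eqref{eq:dist}. So $s_i(z\tilde E-\tilde A)\ge\sigma_0/4$. In both cases the product of these $n-r$ singular values is at least $(c_1\sigma_0)^{n-r}$, with $c_1$ absolute. For a large absolute $\sigma_0$, it follows that
\begin{equation}\label{eq:sr}
s_n(z\tilde E-\tilde A)^r\le1000^{-n}\,|\det(z\tilde E-\tilde A)|\qquad(|z|\le10).
\end{equation}
The determinant is at most $55^n$, so $s_n(z\tilde E-\tilde A)\le e^{-n/r}$ there.

\emph{Step 3: choice of $a$ and $t$.} In case (a), let $t=\lceil C\log n\rceil$. In case (b), let $t=\lceil C\log(n/\reg(X))\rceil$, noting that $\reg(X)\le C\sqrt n$. Put $T=t^{C_2}$ and $k=\lceil CT\rceil$. If $k>n^{1/40}$, then $n\le t^{C}$ and the conclusion is trivial. So let $k\le n^{1/40}$.

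In case (a), the input is $(0,t)$-good. In case (b), $\reg(X)\ge2e^{-t/4}>e^{-n/r}$. By Step 2, the maximum that defines $\reg(X)$ is attained with $|\beta/\alpha|<1/10$. Hence the input is $(a,t)$-good for a point $a$ of the net.

\emph{Step 4: conclusion.} For $|w|\le2$, let $z=(w+a)/(1+\bar aw)$. Then $|z|\le3$ and
\[
w-W=(1+\bar aw)E_a^{-1}(z\tilde E-\tilde A).
\]
Since $|\det E_a|\le1.1^n|\det\tilde E|$, we get $|\det(z\tilde E-\tilde A)|\le21^n\prod_i\min\{1,|w-\xi_i|\}$. Also $s(w)\le e^ts_n(z\tilde E-\tilde A)$ and $tr\le n$. Thus~\eqref{eq:sr} implies~\eqref{eq:deep} with $\rho=2$ and $c_0=1$. In particular, $\overline\D_2\subset U_T$.

Apply Proposition~\ref{prop:zeros} with $\rho_1=1/2$. Alternative (ii) would put the input in the event of Proposition~\ref{prop:rare}. So (i) holds, and $X$ is $2k$-concentrated.
\end{proof}

In (b), the bound is polylogarithmic unless $\reg(X)$ is smaller than every fixed power of $1/n$; this is what we mean by numerically singular. Since $\reg(X)\ge s_n(E)-\|A\|_F/\sqrt\mu$, this cannot happen when $s_n(E)\ge n^{-K}$ and $\mu\ge4\|A\|_F^2/s_n(E)^2$.

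We now turn to the DH parametrization of~\cite{AGS}, written over $\C$. It consists of pairs $(TQ,(J-R)Q)$ with $J^*=-J$, $R^*=R$, $T\succeq0$ and $Q$ invertible, subject to a linear matrix inequality. Even in its nonstrict form, that inequality implies $x^*(J-R)x/x^*Tx\in\overline\Omega$ whenever $x^*Tx>0$. The energy matrix of the pair is $Q^*TQ$.

\begin{corollary}\label{cor:DH}
Let $P$ be generic, and let its solution $X$ be regular with a Jordan block of size $m\ge2$. There is $c_X>0$ such that, for all sufficiently small $\varepsilon$, every DH pair within distance $\varepsilon$ of $X$ satisfies
\[
\cond(Q^*TQ)\ge c_X\,\varepsilon^{-(m-1)}.
\]
In particular, $X$ is not a DH pair. In Theorem~\ref{thm:main}(a), one can take $m\ge n/(\log n)^C$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:generic}, the eigenvalue $\xi$ of the block lies on $\partial\Omega$. For small $\varepsilon$ we have $T\succ0$. The matrix $W'=(TQ)^{-1}(J-R)Q$ is similar, through $T^{1/2}Q$, to a matrix with numerical range in $\overline\Omega$. So
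\[
\|(z-W')^{-1}\|\le\cond(Q^*TQ)^{1/2}/\operatorname{dist}(z,\Omega).
\]
Let $\xi+d_1,\dots,\xi+d_m$ be the eigenvalues of $W'$ near $\xi$. The sums $\sum d_i$ and $\sum d_i^2$ are analytic in $W'$, and so are $O(\varepsilon)$. After a rotation, all $\Re d_i\le0$. The first sum gives $\Re d_i=O(\varepsilon)$, and the second then gives $d_i=O(\sqrt\varepsilon)$. Take $z$ at distance $\sqrt\varepsilon$ from $\xi$ along the outer normal. Since $\adj(\xi-\tilde E^{-1}\tilde A)\ne0$, the resolvent there has norm at least a constant times $\varepsilon^{-m/2}$.
\end{proof}

\section{Sharp bounds for Gaussian matrices}\label{sec:gin}

In this section, $E=I$ is fixed, $A=\sigma G$ with $\sigma>0$ fixed, and the solution is the matrix $W=\tilde A$. Let
\[
\Phi(z)=\log\sigma+\tfrac12\big(|z|^2/\sigma^2-1\big)\ \text{ for }|z|\le\sigma,\qquad\Phi(z)=\log|z|\ \text{ for }|z|>\sigma .
\]
We use the following known facts.
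\begin{enumerate}[(G1)]
\item For fixed $\delta>0$, with high probability $\|(z-A)^{-1}\|\le C$ for $|z|\ge\sigma(1+\delta)$. This follows from strong convergence~\cite{HT}.
\item For fixed $\eta>0$, the function $\frac1n\sum_i\log\max\{s_i(z-A),\eta\}$ converges in probability, locally uniformly in $z$. As $\eta\downarrow0$, the limit decreases to $\Phi$ locally uniformly; see~\cite{BC}.
\item With high probability, $G$ has an eigenvector matrix with condition number at most $n^3$~\cite{BKMS}.
\end{enumerate}
Expanding in principal minors, as in~\cite{BCG}, gives $\mathbb E|\det(I-wG)|^2\le(1-|w|^2)^{-1}$ for $|w|<1$. So with high probability this determinant is nonzero and at most $\log\log n$ in modulus on $\D_{1/3}$. By the Borel--Carath\'eodory inequality,
\begin{equation}\label{eq:logdet}
|\log\det(I-wG)|\le C\log\log\log n\qquad(|w|\le1/4).
\end{equation}
The same holds for any given principal submatrix of $G$. The next bound is crude, but it suffices here.

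\begin{lemma}\label{lem:nil}
With high probability, there is a nilpotent $N$ with $\|G-N\|_F^2\le C\log n$.
\end{lemma}
\begin{proof}
Let $m=\lceil4\log n\rceil$. Let $G_1$ be the leading block of $G$ of order $n-m$, with characteristic polynomial $\chi$ and eigenvalues $\lambda_j$. Divide $z^n=\chi b+d$, where $b=\sum_{l=0}^mb_lz^{m-l}$. The $b_l$ are Taylor coefficients of $1/\det(I-wG_1)$, so~\eqref{eq:logdet} gives $\sum_l|b_l|8^{-l}\le(\log\log n)^C$.

The residues of $d/\chi$ are $\lambda_j^n/\chi'(\lambda_j)$. The joint density of the $\lambda_j$ is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2e^{-n\sum|\lambda_j|^2}$~\cite{Gin}, and $|\chi'(\lambda_j)|^2$ cancels the factors that couple $\lambda_j$ to the other eigenvalues. Hence
\[
\mathbb E\sum_j\Big|\frac{\lambda_j^n}{\chi'(\lambda_j)}\Big|^2
=\frac{n^{n-m}}{\pi(n-m-1)!}\int_\C|\lambda|^{2n}e^{-n|\lambda|^2}
=\frac{n!}{(n-m-1)!\,n^{m+1}}\le1 .
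\]
By (G3), with high probability $d/\chi=y^\top(z-G_1)^{-1}x$ for some $\|x\|=1$ and $\|y\|\le n^5$.

Let $S$ be $8$ times the companion matrix of $8^{-m}b(8z)$, so that $e_1^\top(z-S)^{-1}e_m=8^{m-1}/b(z)$. Put
\[
N=\begin{bmatrix}G_1&xe_1^\top\\-8^{1-m}e_my^\top&S\end{bmatrix}.
\]
A Schur complement gives $\det(z-N)=\chi b+d=z^n$. The matrices $G$ and $N$ differ only in their last $m$ rows and columns, where both have squared Frobenius norm $O(m)$.
\end{proof}

\begin{theorem}\label{thm:gin}
Fix $\sigma>0$, and let $W$ be the complex matrix with spectrum in $\overline\Omega$ that is nearest to $\sigma G$ in the Frobenius norm. With high probability, the following hold, with constants depending only on $\sigma$.
\begin{enumerate}[(a)]
\item If $\Omega=\HH$, then $W$ is $C\log n$-concentrated.
\item If $\Omega=\D$ and $\sigma>\sqrt e$, then $W$ is $C\log n$-concentrated, and its largest Jordan block has size between $cn/\log n$ and $Cn/\log n$.
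\item If $\Omega=\D$ and $\sigma<\sqrt e$, then $W$ has at least $cn$ simple eigenvalues.
\end{enumerate}
\end{theorem}
\begin{proof}
In (a), scale so that $\sigma=1$. All statements below hold with high probability. The input is $(0,t)$-good with $t=C\log n$. Nilpotent matrices are feasible, so $\|A-W\|_F^2\le C\log n$. Consequently (G2) holds for $W$ too. By~\eqref{eq:logdet}, for each fixed $l\ge1$,
\begin{equation}\label{eq:mom}
|\tr W^l|\le\sqrt n\,(\log n)^{C_l}.
\end{equation}

\emph{Part (c).} We have $\Phi(\rho)<0$ for some small $\rho\in(0,1)$. Averaging $\log|\det(z-W)|$ over $|z|=\rho$ and using (G2) gives
\[
\frac1n\sum_i\log\max\{|\xi_i|,\rho\}\le\Phi(\rho)+o(1).
\]
So at least $cn$ eigenvalues lie in $\D$, and they are simple by Lemma~\ref{lem:generic}.

For (a) and (b), put $\delta=10^{-3}$, $\rho=\sigma(1-\delta/2)$ and $z_0=\sigma(1-\delta)$.

\emph{Step 1: condition~\eqref{eq:deep}.} Lemma~\ref{lem:wegner} gives $\sum_{i\le n-r}\log^+(\eta/s_i(z-W))\le Cn\sqrt\eta$. With (G2), we obtain
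\[
\frac1n\sum_{i\le n-r}\log s_i(z-W)\ge\Phi(z)-o(1)\qquad(|z|\le\rho).
\]
It thus suffices to show that, for a small fixed $c_0$, the subharmonic function
\[
v(z)=\frac1n\sum_i\log\max\{|z-\xi_i|,c_0\}
\]
is at most $\Phi-2c_0$ on $\overline\D_\rho$.

In (a), all $\Re\xi_i\le0$, so $\sum(\Re\xi_i)^2\le\|W\|\,|\tr W|$. By~\eqref{eq:mom},
\[
\sum|\xi_i|^2=2\sum(\Re\xi_i)^2-\Re\tr W^2\le n^{0.6}.
\]
Hence $v=\log\max\{|z|,c_0\}+o(1)$, and $\log|z|<\Phi(z)$ for $|z|<1$.

In (b),~\e\eqref{eq:mom} gives $v=\log|z|+o(1)$ for $|z|\ge1+c_0$. By the maximum principle, $v\le\log\max\{|z|,1+c_0\}+o(1)$. Since $\sigma>\sqrt e$, we have $\log^+|z|<\Phi(z)$ for $|z|<\sigma$. This proves~\eqref{eq:deep} in both cases.

\emph{Step 2: a disk outside the pseudospectrum.} Let $B(z)=(z-A)^{-1}(A-W)$ and $\psi=\det(I+B)e^{-\tr B}$ for $|z|>\sigma(1+\delta/2)$. We use Carleman's inequalities~\cite[Section XI.6]{DS}:
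\[
|\psi|\le e^{\|B\|_F^2/2},\qquad|\psi|\,\|(I+B)^{-1}\|\le e^{(1+\|B\|_F^2)/2}.
\]
By (G1), $C\log n-\log|\psi|$ is nonnegative and superharmonic, with value $C\log n$ at infinity. Its means over circles about $0$ are therefore at most $C\log n$. It is harmonic on a fixed neighborhood of the disk $|z-2\sigma|\le\sigma(1-\delta)$, which does not meet $\overline\Omega$. So it is $O(\log n)$ on that disk. Hence this disk does not meet $U_\ell$, for some $\ell=C\log n\ge t$.

\emph{Step 3: concentration.} Let $J=C_0\ell$, $j=\lceil200J\rceil$ and
\[
f(z)=e^{-2t}\Big(\frac{\sigma(1-\delta)}{2\sigma-z}\Big)^j .
\]
Then $|f|\le e^{-2t}$ on $U_\ell$. On $\overline\Omega$ we have $|2\sigma-z|\ge1.39\,\sigma$, so $|f|\le e^{-50J}$ there. Also $|f'(z_0)|\ge e^{-2t-J/2}$ and $|f'(-z_0)|\le Cje^{-50J}$. Thus hypothesis (ii) of Lemma~\ref{lem:shift} holds. By Step 1, $s(\pm z_0)\le e^{-50J}$.

Lemma~\ref{lem:shift} now shows that $|\cL_{z_0}p|>e^{-50J}$ with high probability. Apply Proposition~\ref{prop:zeros} with $\rho_1=z_0$ and $k=\lceil C\log n\rceil$, where $C$ is large. Its second alternative is excluded, so the first holds. In (a), at most $4n^{0.6}$ eigenvalues lie outside $\overline\D_{1/2}$. Hence $W$ is $2k$-concentrated in both cases.

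\emph{Step 4: the upper bound in (b).} On $|z|=4\sigma$, we have $|\det(I+B)|\le e^{\sqrt n\|B\|_F}$. With~\eqref{eq:logdet}, this gives $\log|\det(I-W/z)|\le C\sqrt{n\log n}$. This determinant has no zeros for $|z|>1$. The Borel--Carath\'eodory coefficient bound then gives
\[
|\tr W^l|\le Cl(4\sigma)^l\sqrt{n\log n}\qquad\text{for all }l\ge1.
\]
Let $\xi$ be an eigenvalue of multiplicity $m\ge2$, so that $|\xi|=1$, and let $L=\lfloor c\log n\rfloor$. The Fej\'er polynomial $1+2\sum_{l=1}^{L-1}(1-l/L)(\bar\xi z)^l$ has nonnegative real part on $\overline\D$ and equals $L$ at $\xi$. Summing it over the eigenvalues gives $mL\le n+2\sum_{l<L}|\tr W^l|\le2n$ for small $c$.
\end{proof}

The constant $\sqrt e$ comes from the condition $\Phi(0)=0$. A similar comparison of potentials produces the same constant in the work of Ghosh and Nishry on Gaussian complex zeros~\cite{GN}.

\section{Conclusion}

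We have shown that long Jordan chains are a typical property of the global solution of~\eqref{P} for strongly unstable complex Gaussian inputs. This holds around any bounded center in the Schur case with $E$ fixed, and for centered matrices in the Hurwitz case. It supports the explanation of the experiments given in~\cite{AGS,NN}. By Corollary~\ref{cor:DH}, DH iterates can approach such a solution only as their energy matrices degenerate.

Three questions are not settled here. First, we use complex perturbations in~\eqref{eq:second}, so the results do not cover real minimizers. Second, we treat only the disk and the half plane, and not general LMI regions. Third, for $\mu<\infty$ we have not excluded numerically singular solutions. Such pairs appear to matter in practice. For the Grcar pair with $n=10$ and $k=1$, the best relative error in~\cite[Tables 2 and 3]{AGS} is $23.40\%$ for both regions. To the digits shown, this equals the relative distance $\big((2+4\cos^2\frac{5\pi}{11})/38\big)^{1/2}$ to the nearest pair with a common null vector.

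\end{document}
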